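# A Universal Composition Attack on Releases from Randomly Overlapping Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When several organizations publish anonymized data about overlapping groups of people, an adversary can combine the publications. Ganta, Kasiviswanathan and Smith demonstrated such *composition attacks* experimentally, and asked whether randomness is needed to withstand them. We analyze these attacks for every anonymization algorithm, in the following model. The sensitive values of $N$ people are independent and lie in a fixed finite domain. Each organization holds a publicly known random set of people, who join independently with probabilities at most $\rho$. In expectation the organizations hold $M$ records in all. The adversary is computationally unbounded, and knows the priors and a random $\beta$ fraction of the values.

1. Whatever algorithms are used, the adversary recovers a feature of each person's value with any desired constant error, and the releases say little about anything else. Given the features, the information in the separate releases sums to $O(N+\rho M/\beta)$. Both terms are necessary. For binary values, when $\beta$ and $\rho M/(\beta N)$ are negligible, the attack gains an advantage as soon as the summed information exceeds the entropy of the population. This threshold is optimal, including its constant.

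2. Suppose each organization samples about $n$ people and must distinguish two fixed prevalences, and $\beta N$ is at least a large multiple of $n^3$. The best deterministic schemes protect everyone for $\Theta(n^{3/2})$ appearances per person, and the best randomized schemes for $\Theta(n^2)$. Between these thresholds, randomness is necessary.

## 1 Introduction

An organization that anonymizes its data can study its own release, but it rarely knows what others have published about the same people. Ganta, Kasiviswanathan and Smith [12] showed why this matters. By intersecting independently produced $k$-anonymous tables, they recovered many sensitive values from census data. They also showed that differential privacy and some of its relaxations remain meaningful under arbitrary side information.

Their work left two questions. The first is how to predict when a composition attack succeeds. Their evidence was experimental, because the dependencies that anonymization algorithms introduce had resisted analysis. The second, which they singled out, is whether an algorithm must be randomized in order to survive independent releases.

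The composition theorems of differential privacy [8] do not settle either question. They give a sufficient condition for safety. A scheme that violates the condition, as every nonconstant deterministic scheme does, might still be safe against an adversary who mostly just reads the publications. What is needed is a converse: an attack on every scheme, using no more releases than that scheme makes necessary. We give one for randomly overlapping populations.

### 1.1 Contributions

Section 2 defines the model. The assumptions are that sensitive values are independent, that membership in each data set is random and public, and that organizations do not see one another's releases. The algorithms are unrestricted. They may be randomized, may differ between organizations, and may use names and quasi-identifiers in any way. We do not bound the running time of the attack.

#### 1.1.1 Composition Attacks on Arbitrary Schemes

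Let $X$ be the vector of sensitive values and $R_1,\dots,R_m$ the releases. The attack is governed by
$$J=\sum_j I(X;R_j),$$
a sum in which each organization can evaluate its own term. If $J$ is much smaller than the entropy $H(X)$, then little is learned about the average person. The difficulty is the other direction. A large $J$ might merely mean that the releases keep repeating harmless facts about groups.

We show that only $O(N+\rho M/\beta)$ of the total can be harmless in this way (Theorem 1). The rest concerns features $\phi_i(X_i)$ of single, named individuals, and the adversary recovers these features. So once $J$ is well above this bound, the schemes protect essentially only the aspects of a record that they ignore.

For binary values, Theorem 2 makes this quantitative. When $\beta\to0$ and $\rho M/\beta=o(J)$, the adversary's distinguishing advantage is at least
$$1-H(X)/J-o(1),$$
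on average over individuals weighted by their contributions to $J$.

**Example.** Suppose half the population has some condition. Each clinic splits its patients into groups of ten and publishes the number of cases in each group. This conveys about $0.27$ bits per patient. If people attend 40 clinics on average, and $\beta$ and $\rho/\beta$ are small enough, the weighted advantage exceeds $0.9$. The clinics might switch to synthetic data, trained models or noisy tables. As long as they still convey $0.27$ bits per patient, the same bound holds.

**Technique.** We prove that while individuals remain uncertain to the adversary, a new release cannot be redundant. We represent the uncertainty as a hidden set of erased records. This set depends on the data, possibly in a complicated way. However, whether one person is erased is almost independent of the other values in a new random data set. That is enough to charge a share of the new release to each erased person. All the charges together cannot exceed $H(X)$.

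Three ingredients are borrowed. Writing uncertainty as erasure is Doeblin's minorization. Removing correlations by revealing a few values is the pinning method [16, 17, 5]. The bound on what a sparse random set of coordinates reveals about a function appears in Galicza and Pete [11]. Our features are an approximate form of the common part of Gács and Körner [10]. The new step is Lemma 4, which can be viewed as a Shearer-type inequality for erasures that depend on the data.

**Related Work on Attacks.** Reconstruction attacks began with noisy subset sums [7] and extend to other statistics that can be linearized [13]. Thresholds are known for pooled histograms [9], for classes of random factor graphs [5], and for binary randomized response across organizations [15]. These results use the form of the release. Other papers construct particular mechanisms whose composition fails [14, 3, 1].

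The closest general attack is that of Blanc, Pires and Pitassi [2]. They take an algorithm that is unstable in total variation and rerun it on one data set under random relabelings of the domain. Each run is credited with about one bit, so the number of runs is comparable to the size of the data. Our adversary does not choose how the algorithms are run, and each release is credited with its full information. Hence a bounded number of appearances per person can suffice.

#### 1.1.2 Composing Deterministic Schemes

Theorem 2 turns the question about randomness into a question about a single release: how little information can a useful release contain? For distinguishing two prevalences from $n$ records, the answer is of order $n^{-1/2}$ without coins and $n^{-1}$ with them, averaged over the prevalence. This gives the thresholds $n^{3/2}$ and $n^2$ in a large population (Theorem 10).

Some condition on the population is unavoidable. If organizations share many members, deterministic schemes can coordinate through names and avoid exposure forever. For schemes that ignore names we give a reconstruction attack at the same thresholds for all $N\ge2n$, by an adversary who knows the population's total count (Proposition 12).

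Cohen et al. [4] recently proved an impossibility result for deterministic mechanisms in adaptive data analysis. There the attacker chooses the queries and aims to make the answers inaccurate. Our attacker is passive and aims to learn records.

## 2 Independent Releases

All random variables take finitely many values, and logarithms are natural. Individual $i\in[N]$ has a sensitive value $X_i$ in a domain $\mathcal D$ of size $q\ge2$. The $X_i$ are independent, with laws $\mu_i$. Non-sensitive attributes are public, and we regard them as part of the name $i$. We write $X_S=(X_i)_{i\in S}$ and $X_{<i}=(X_1,\dots,X_{i-1})$.

**Definition (Independent releases).** Organization $j\in[m]$ has a *roster* $S_j\subseteq[N]$, which contains $i$ with probability $\rho_{ji}\le\rho$. All these events are independent of each other and of $X$. The organization applies an arbitrary algorithm, its *scheme*, to $(S_j,X_{S_j})$, using its own coins, and obtains $Y_j$. Its *release* is $R_j=(S_j,Y_j)$. We put $n_j=\sum_i\rho_{ji}$ and $M=\sum_jn_j$.

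Public rosters are a strong form of the locatability assumption of [12].

**Definition (View).** Let $0<\beta\le1/2$, and let $T$ contain each individual with probability $\beta$, independently of everything else. The adversary knows the priors and the schemes. When attacking $i$, its *view* is
$$W^i=(R_1,\dots,R_m,\ T\setminus\{i\},\ X_{T\setminus\{i\}}).$$

**Definition (Confusion).** For a random variable $W$ and a nonempty set $B$ in the support of $\mu_i$, let
$$\kappa_i(B\mid W)=\sum_w\min_{a\in B}\Pr[W=w\mid X_i=a].$$
Set $\kappa_i(\emptyset\mid W)=0$. For a binary value with full support, the adversary's *advantage* is $\mathrm{adv}_i=1-\kappa_i(\{0,1\}\mid W^i)$.

The advantage is the total variation distance between the views under $X_i=0$ and $X_i=1$. Randomized post-processing of $W$ cannot decrease confusion, since a minimum of sums is at least the sum of the minima.

### 2.1 The Attack

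Fix an error level $\gamma\in(0,1)$ and let $\eta=\gamma/(2q)$. The attack on individual $i$ is as follows.

1. Call a value $a$ *common* if $\mu_i(a)\ge\eta$.
2. Form a graph $G_i$ on $\mathcal D$ by joining distinct common values $a,b$ whenever $\kappa_i(\{a,b\}\mid W^i)\ge\eta$. The *feature* $\phi_i(a)$ is the connected component of $a$.
3. On seeing the view $w$, find a common value $a$ maximizing $\Pr[W^i=w\mid X_i=a]$, and output $\phi_i(a)$.

The maps $\phi_i$ depend on the model, and not on the realized data. Write $\phi(X)=(\phi_i(X_i))_{i\le N}$.

## 3 Severity of the Attack

### 3.1 Main Results

**Theorem 1 (Main Result).** *For any independent releases and any $\gamma\in(0,1)$:*

*(a) For every $i$, the attack outputs $\phi_i(X_i)$ with probability at least $1-\gamma$.*

*(b) With $C=O(q^5\gamma^{-3}\ln q)$,*
$$\sum_{j=1}^m I\big(X;R_j\mid\phi(X)\big)\le C\Big(N+\frac{\rho M}{\beta}\Big).$$

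The $j$th term in (b) is the expected KL divergence between the true release and one simulated from the features alone. If $\gamma$ is well below the smallest prior probability, recovering any nonconstant feature is a real breach.

For the next theorem, define the *share* of individual $i$ as $J_i=\sum_jI(X_i;R_j\mid X_{<i})$. By the chain rule, $\sum_iJ_i=J$. Any ordering of the individuals may be used.

**Theorem 2.** *For binary values with full support, and $J>0$,*
$$\sum_i\frac{J_i}{J}\,\mathrm{adv}_i\ \ge\ 1-\frac1{1-\beta}\left(\sqrt{\frac{H(X)}{J}}+2\sqrt{\frac{\rho M}{\beta J}}\right)^2 .$$

If the model treats all individuals symmetrically, the bound holds for each of them. The following easy converse shows that the scale $J\approx H(X)$ cannot be lowered for any choice of schemes.

**Proposition 3.** $\sum_iI(X_i;W^i)\le J/(1-\beta)$.

*Proof.* Write $\bar R=(R_1,\dots,R_m)$. Since the $X_i$ are independent,
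$$(1-\beta)\sum_iI(X_i;W^i)=\mathbb E_T\sum_{i\notin T}I(X_i;\bar R\mid X_T)\le I(X;\bar R).$$
The releases are independent given $X$, so $I(X;\bar R)\le J$. ∎

### 3.2 A New Release Is Not Redundant

Consider one release $R=(S,Y)$, with inclusion probabilities $\rho_i\le\rho$ and $n=\sum_i\rho_i$. Let $W$ be arbitrary side information, such that the roster and the coins are independent of $(X,W)$. Measure the dependence that $W$ creates within the roster by
$$\tau_S=\sum_{i\in S}H(X_i\mid W)-H(X_S\mid W),\qquad \tau(W)=\mathbb E_S\,\tau_S .$$

For each $i$, fix a possibly empty set $B_i$ in the support of $\mu_i$. Let $U_i=*$ if $X_i\in B_i$, and $U_i=X_i$ otherwise. We call $U=(U_i)_i$ the *masking* of $X$ by the sets $B_i$. For binary values we will take $B_i=\{0,1\}$, so that $U$ is constant.

**Lemma 4 (Main Lemma).** *Let $\kappa_i=\kappa_i(B_i\mid W)$ and $\Gamma=\sum_i\kappa_i\,I(X_i;R\mid X_{<i},U)$. Then*
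$$I(X;R\mid W)\ \ge\ \Gamma-\sqrt{(2+\ln q)\,\rho n\,\Gamma}-\tau(W).$$

*Proof.* For nonempty $B_i$, let $\nu_i=\mu_i(\cdot\mid B_i)$. Let $p_i$ be the conditional law of $X_i$ given $(R,X_{<i},U)$. For $i\in S$, independence implies that $p_i$ depends only on $R$ and the coordinates in $S$. Put
$$\ell_i=\ln\frac{p_i(X_i)}{\nu_i(X_i)}\ \text{ if }X_i\in B_i,\qquad \ell_i=0\ \text{ otherwise}.$$
Then $\mathbb E\,\ell_i=I(X_i;R\mid X_{<i},U)$, and $\ell_i=0$ when $i\notin S$.

*Step 1: erasures.* Given $X=x$ and $W=w$, draw flags $F_i\in\{0,1\}$ independently of each other, of the roster and of the coins. Set $F_i=0$ if $x_i\notin B_i$. Otherwise set $F_i=1$ with probability
$$\frac{\min_{b\in B_i}\Pr[W=w\mid X_i=b]}{\Pr[W=w\mid X_i=x_i]}.$$
For $a\in B_i$ we get
$$\Pr[F_i=1,\ W=w,\ X_i=a]=\mu_i(a)\min_{b\in B_i}\Pr[W=w\mid X_i=b].$$
This has two consequences:

- (i) given $W$ and $F_i=1$, the value $X_i$ has law $\nu_i$;
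- (ii) $\Pr[F_i=1\mid X_i=a]=\kappa_i$ for every $a\in B_i$.

*Step 2: charging the erased records.* Fix $S$. Let $E=\{i\in S:F_i=1\}$ and $Z=(W,F_S,X_{S\setminus E})$. Note that $Z$ determines $U_S$. Given $X_S$, the output $Y$ is independent of $Z$. Therefore
$$I(X_S;Y\mid W)\ge I(X_S;Y\mid Z)=H(X_E\mid Z)-H(X_E\mid Z,Y).$$

To bound the first entropy, compare the true law of $(W,X_S,F_S)$ with a second law $Q$. Under $Q$, the variable $W$ has its true law, the $X_i$ are independent given $W$ with their true conditional marginals, and the flags follow the same rule. The divergence of the true law from $Q$ is $\tau_S$. Under $Q$, by (i), the law of $X_E$ given $Z$ is $\bigotimes_{i\in E}\nu_i$. The chain rule for divergence gives
$$H(X_E\mid Z)\ge\mathbb E\sum_{i\in E}\ln\frac1{\nu_i(X_i)}-\tau_S.$$

For the second entropy, fix $(Z,Y)$ and fill in the erased coordinates in increasing order using the conditional laws $p_i$. This defines a distribution on the possible values of $X_E$. Entropy is at most cross-entropy, so
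$$H(X_E\mid Z,Y)\le\mathbb E\sum_{i\in E}\ln\frac1{p_i(X_i)}.$$
Subtracting and averaging over $S$,
$$I(X;R\mid W)\ge\sum_i\mathbb E[F_i\ell_i]-\tau(W).\tag{1}$$

*Step 3: one flag hardly depends on the rest of the roster.* Fix $i$ with $\rho_i>0$ and $B_i\ne\emptyset$. Write $\mathbb E_i$ for expectation conditioned on $i\in S$. Let $\pi_i=\Pr[F_i=1\mid S,X_S]$. The variable $\ell_i$ is a function of $(S,X_S,Y)$, and $F_i$ is independent of $Y$ given $(S,X_S)$. Hence
$$\mathbb E_i[F_i\ell_i]=\kappa_i\,\mathbb E_i\ell_i+\mathbb E_i[(\pi_i-\kappa_i)\ell_i].\tag{2}$$

Fix $a\in B_i$, and regard $g=\Pr[F_i=1\mid X_i=a,\,X_{[N]\setminus i}]$ as a function of the other values. It lies in $[0,1]$ and has mean $\kappa_i$ by (ii), so its variance is at most $\kappa_i$. Take its orthogonal Hoeffding decomposition $g=\sum_{A\subseteq[N]\setminus i}g_A$. When $i\in S$ and $X_i=a$,
$$\pi_i-\kappa_i=\sum_{\emptyset\ne A\subseteq S\setminus i}g_A.$$
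Each nonempty $A$ lies inside $S$ with probability at most $\rho$. Thus
$$\mathbb E_i\big[(\pi_i-\kappa_i)^2\mid X_i=a\big]\le\rho\kappa_i.\tag{3}$$

*Step 4: the error term.* For all $t\ge0$,
$$t\ln^2t\le\big(2+\max(0,\ln t)\big)(t\ln t-t+1).\tag{4}$$
Indeed, for $t=e^{-u}$ with $u\ge0$, this says $u^2/2\le e^u-1-u$. For $t=e^u$ it says $(u-2)e^u+u+2\ge0$. That expression vanishes at $0$ and has derivative $(u-1)e^u+1\ge0$.

On the event $X_i\in B_i$, let $\Lambda=2+\ln(1/\nu_i(X_i))$. Apply (4) to $t=p_i(a)/\nu_i(a)\le1/\nu_i(a)$, divide by $2+\ln(1/\nu_i(a))$, and average over $a\sim\nu_i$. This gives
$$\mathbb E_i\big[\mathbf 1_{X_i\in B_i}\,\ell_i^2/\Lambda\big]\le\mathbb E_i\ell_i.$$
By (3) and $H(\nu_i)\le\ln q$,
$$\mathbb E_i\big[\mathbf 1_{X_i\in B_i}\,\Lambda(\pi_i-\kappa_i)^2\big]\le(2+\ln q)\rho\kappa_i.$$
Apply Cauchy–Schwarz to the last term of (2) and multiply by $\rho_i$:
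$$\mathbb E[F_i\ell_i]\ge\kappa_i\,\mathbb E\ell_i-\sqrt{(2+\ln q)\,\rho\rho_i\,\kappa_i\,\mathbb E\ell_i}.$$
For the remaining indices $i$, both sides vanish. Sum over $i$, use Cauchy–Schwarz again, and substitute into (1). ∎

A few known values make $\tau$ small. The next lemma is the standard pinning argument, adapted to unequal inclusion probabilities.

**Lemma 5.** *There is a random set $T'$, independent of everything else and containing individuals independently with probabilities at most $\beta$, such that $\tau(W,T',X_{T'})\le(\rho/\beta)\,n\ln q$.*

*Proof.* Let $T_t$ be the union of $t$ fresh independent copies of the roster, and let
$$h_i(t)=H(X_i\mid W,\ T_t\setminus i,\ X_{T_t\setminus i}).$$
For any side information $W'$, the chain rule bounds $\tau_S$ by $\sum_{i\in S}I(X_i;X_{S\setminus i}\mid W')$. Take $W'=(W,T_t,X_{T_t})$. The $i$th term vanishes when $i\in T_t$, and $S\cup T_t$ is distributed as $T_{t+1}$. So
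$$\tau(W,T_t,X_{T_t})\le\sum_i\rho_i\big(h_i(t)-h_i(t+1)\big).$$
Over $t=0,\dots,\lfloor\beta/\rho\rfloor$, the right sides sum to at most $n\ln q$. Choose the best $t$. The inclusion probabilities of $T_t$ are at most $t\rho\le\beta$. ∎

### 3.3 Proofs of the Main Results

We first add up the Main Lemma over all releases. Let $c_q=\sqrt{\ln q}+\sqrt{1+\frac12\ln q}$.

**Lemma 6.** *For any sets $B_i$, with masking $U$,*
$$(1-\beta)\sum_i\kappa_i(B_i\mid W^i)\sum_jI(X_i;R_j\mid X_{<i},U)\ \le\ \Big(\sqrt{H(X)}+c_q\sqrt{\rho M/\beta}\Big)^2.$$

*Proof.* For each $j$, apply Lemma 5 to the release $R_j$ with side information $R_{<j}$. Call the resulting set $T_j'$, and put $W_j=(R_{<j},T_j',X_{T_j'})$. Let $\Gamma_j$ be the quantity in Lemma 4 for $R_j$ and $W_j$, and let $\Gamma=\sum_j\Gamma_j$.

Since $R_j$ is independent of $W_j$ given $X$,
$$H(X)\ge\sum_jI(X;R_j\mid R_{<j})\ge\sum_jI(X;R_j\mid W_j).$$
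Lemmas 4 and 5 and Cauchy–Schwarz now give
$$H(X)\ge\Gamma-\sqrt{(2+\ln q)\rho M\,\Gamma}-(\rho/\beta)M\ln q.$$
An inequality $\Gamma-\sqrt{a\Gamma}\le b$ implies $\sqrt\Gamma\le\sqrt a+\sqrt b$. Using $\beta\le1/2$, we get $\sqrt\Gamma\le\sqrt{H(X)}+c_q\sqrt{\rho M/\beta}$.

Finally, $W_j$ can be simulated from $W^*=(R_1,\dots,R_m,T,X_T)$ by discarding releases and thinning $T$. Hence
$$\kappa_i(B_i\mid W_j)\ge\kappa_i(B_i\mid W^*)\ge(1-\beta)\,\kappa_i(B_i\mid W^i),$$
where the last step keeps only the outcomes with $i\notin T$. So $\Gamma$ is at least the left side of the lemma. ∎

**Proof of Theorem 2.** Take $B_i=\{0,1\}$ in Lemma 6, note that $c_2<2$, and divide by $(1-\beta)J$. ∎

For larger domains we treat one pair of values at a time. Choose a spanning forest of each $G_i$. List its edges as $B_i^1,\dots,B_i^{q-1}$, padding the list with empty sets. Let $U^r$ be the masking by the sets $(B_i^r)_i$. Each $U_i^r$ determines $\phi_i(X_i)$.

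**Lemma 7.** *For every random variable $R$,*
$$I(X;R\mid\phi(X))\le\frac{2q}{\eta^2}\sum_{r=1}^{q-1}I(X;R\mid U^r).$$

*Proof.* We first show, for one individual and any random variable $Z$, that
$$I(X_i;Z\mid\phi_i(X_i))\le\frac{2q}{\eta^2}\sum_rI(X_i;Z\mid U_i^r).\tag{5}$$
Fix a component with at least two values, and let $\nu$ be $\mu_i$ conditioned on it. Every mass of $\nu$ is at least $\eta$. Let $P$ be the law of $X_i$ given this component and a value of $Z$, and put $f=P/\nu$. Then
$$D(P\|\nu)\le\mathrm{Var}_\nu f\le\max_{a,b}(f(a)-f(b))^2\le q\sum_{\{a,b\}}(f(a)-f(b))^2,$$
where the sum is over the forest edges of the component. For each such edge $e=\{a,b\}$ with $P(e)>0$, Pinsker's inequality gives
$$P(e)\,D\big(P(\cdot\mid e)\,\|\,\nu(\cdot\mid e)\big)\ge\frac{2}{P(e)}\Big(\frac{\nu(a)\nu(b)}{\nu(e)}\Big)^2(f(a)-f(b))^2\ge\frac{\eta^2}2(f(a)-f(b))^2.$$
If $P(e)=0$, then $f(a)=f(b)$. Averaging over the component and $Z$ proves (5).

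Now take $Z_i=(R,X_{<i},(\phi_k(X_k))_{k>i})$. By independence and the chain rule,
$$I(X;R\mid\phi(X))=\sum_iI(X_i;Z_i\mid\phi_i(X_i)),$$
$$I(X;R\mid U^r)=\sum_iI(X_i;R,X_{<i},U^r_{>i}\mid U_i^r)\ge\sum_iI(X_i;Z_i\mid U_i^r).$$
Summing (5) over $i$ finishes the proof. ∎

**Proof of Theorem 1.** (a) The value $X_i$ is uncommon with probability at most $q\eta$. Suppose $X_i=a$ is common, and let $b$ be a common value in another component. The probability that the view is at least as likely under $b$ as under $a$ is at most $\kappa_i(\{a,b\}\mid W^i)<\eta$. So the total error is at most $2q\eta=\gamma$.

(b) Apply Lemma 6 to the sets $B_i^r$. Nonempty sets have confusion at least $\eta$. If $B_i^r$ is empty, then $U^r$ determines $X_i$ and the information terms for $i$ vanish. Since $H(X)\le c_q^2N$,
$$\sum_jI(X;R_j\mid U^r)\le\frac{4c_q^2}{\eta}\Big(N+\frac{\rho M}\beta\Big).$$
Lemma 7 gives the claim with $C=8q^2c_q^2/\eta^3$. ∎

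### 3.4 Tightness

**Proposition 8.** *Let the values be uniform bits, and let every $\rho_{ji}$ equal $\rho=n/N$.*

*(a) Fix $\beta$ and $\xi\in(0,1-\beta)$, and suppose $n/\ln N\to\infty$ and $n^2/N\to0$. There is a deterministic scheme with $J/H(X)=(1-o(1))\,m/N$ for which every advantage tends to $0$ when $m\le(1-\beta-\xi)N$.*

*(b) Suppose $\rho\le\beta$ and $\lfloor1/\beta\rfloor$ divides $N$. There is a deterministic scheme with $J=\Omega(\rho M/\beta)$ for which, whatever $m$ is, no $X_i$ can be guessed with error at most $1/6$.*

In the setting of (a), Theorem 2 gives a positive advantage once $m\ge(1+\xi)N/(1-\beta)$. As $\beta$ and $\xi$ tend to $0$, the two bounds meet at $J=H(X)$. In both parts, any features recovered with error $\gamma\le1/6$ must be constant (in (a), for large $N$). So neither term of Theorem 1(b) can be reduced by more than a constant factor.

*Proof.* (a) Each organization publishes the parity of its values, which carries $(1-o(1))\ln2$ nats. Given the view, $X_i$ is either uniform or determined. With probability $1-o(1)$, there are $N'\ge(1-\beta-\xi/2)N$ unknown values other than $X_i$. For $X_i$ to be determined, some nonempty set of rosters must sum to zero modulo 2 on those coordinates. This has probability at most
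$$\sum_{s\ge1}\binom ms\Big(\frac{1+e^{-2\rho s}}2\Big)^{N'}.$$
Choose a constant $c$ large in terms of $\xi$. The terms with $\rho s>c$ total at most $2^{m-N'}(1+e^{-2c})^N=o(1)$. Each remaining term is at most $(Ne^{-\Omega(n)})^s$, so these also total $o(1)$.

(b) Split the population into public blocks of size $k=\lfloor1/\beta\rfloor$. Each organization publishes $X_a\oplus X_b$ for every two of its members $a,b$ in the same block. A block contains at least two members with probability $\Omega(k^2\rho^2)$. So each release carries $\Omega(Nk\rho^2)=\Omega(\rho n/\beta)$ nats.

With probability $(1-\beta)^{k-1}\ge1/e$, nobody else in the block of $i$ belongs to $T$. Complementing that block then leaves the view unchanged. The error is therefore at least $1/(2e)>1/6$. ∎

### 3.5 Partition-Based Schemes and Contingency Tables

To apply Theorem 1, one only has to bound the information in a single release. As an illustration, suppose each organization partitions its roster into groups of at most $k$ people. It publishes the groups and the histogram of sensitive values in each. The partition may depend on the sensitive values, as it does for $\ell$-diversity. Exact contingency tables with at most $k$ people in each non-sensitive category also have this form.

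**Corollary 9.** *For such schemes, if $\sum_j\rho_{ji}=\Delta$ for every $i$, the adversary guesses $X_i$ with error at most $\gamma+Ck(1/\Delta+\rho/\beta)$ on average over $i$.*

*Proof.* Let $e_i=1-\max_a\Pr[X_i=a\mid\phi_i(X_i)]$. Given $\phi(X)$, a fixed group containing $i$ has any fixed histogram with probability at most $1-e_i$. This is because, once the other members' values are fixed, at most one value of $X_i$ fits.

So the data sets consistent with a release have conditional prior probability at most $\exp(-\sum_{i\in S_j}e_i/k)$. The posterior is supported on these data sets, whence
$$I(X;R_j\mid\phi(X))\ge\frac1k\sum_i\rho_{ji}\,\mathbb Ee_i.$$
Sum over $j$ and apply Theorem 1(b). The adversary outputs the most probable value in the recovered component. ∎

## 4 The Role of Randomness

In this section the values are independent Bernoulli$(p)$ bits, with prevalence $p\in[1/5,2/5]$. The schemes do not depend on $p$. Every $\rho_{ji}$ equals $n/N\le1/2$, so a person appears in $\Delta=mn/N$ data sets on average. We assume that $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants.

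**Definition (Useful scheme).** A scheme is *useful* if the laws of its release at $p=1/5$ and $p=2/5$ are at total variation distance at least $1/3$.

**Theorem 10.**

*(a) Suppose all schemes are useful and deterministic, $\Delta\ge Cn^{3/2}$, and $\beta N\ge Cn^{5/2}$. Then for some $p$ and some $i$, $\mathrm{adv}_i\ge0.99$. The same holds for useful randomized schemes when $\Delta\ge Cn^2$ and $\beta N\ge Cn^3$.*

*(b) If $\Delta\le cn^{3/2}$, there are useful deterministic schemes with $\mathrm{adv}_i\le0.01$ for all $p$ and $i$. If $\Delta\le cn^2$, there are useful randomized schemes with this property.*

For a useful scheme, consider the test that accepts a release if it is more likely at $p=2/5$ than at $p=1/5$. Let $g_S(x)$ be its acceptance probability on roster $S$ and data $x$, and let $V(p)=\mathbb E_S\mathrm{Var}_p\,g_S(X)$. Pinsker's inequality gives $I(X;R)\ge2V(p)$. Set $v=n^{-1/2}$ for deterministic schemes and $v=n^{-1}$ in general.

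**Lemma 11.** *Every useful scheme has $\int_{1/5}^{2/5}V(p)\,dp\ge cv$.*

*Proof.* Let $P_S(p)=\mathbb E_p\,g_S(X)$. Usefulness says that $\mathbb E_S[P_S(2/5)-P_S(1/5)]\ge1/3$. Also,
$$|P_S'(p)|=\frac{\big|\mathrm{Cov}_p\big(g_S,\sum_{i\in S}X_i\big)\big|}{p(1-p)}\le\frac52\sqrt{|S|\,\mathrm{Var}_p\,g_S}.$$
Thus $1/3\le\frac52\int\sqrt{nV(p)}\,dp$, and Cauchy–Schwarz proves the general case.

Now suppose the scheme is deterministic. The increase of $P_S$ is at least $1/6$ with probability at least $1/5$. Also $|S|\le10n$ with probability at least $9/10$. So both hold with probability at least $1/10$. For such $S$, the function $P_S$ is $4\sqrt n$-Lipschitz and crosses a subinterval of $[1/24,23/24]$ of length $1/12$. It therefore lies in $[1/24,23/24]$ on a set of prevalences of measure at least $1/(48\sqrt n)$. Since $g_S$ is Boolean, its variance there is $P_S(1-P_S)\ge23/576$. ∎

**Proof of Theorem 10.** (a) Sum Lemma 11 over the organizations. For some $p$ we get $J\ge cmv$. Since $H(X)\le N$ and $\rho M=mn^2/N$,
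$$\frac{H(X)}J\le\frac n{cv\Delta},\qquad\frac{\rho M}{\beta J}\le\frac{n^2}{cv\beta N}.$$
Both ratios are as small as we wish when $C$ is large. Apply Theorem 2.

(b) In the deterministic construction, organization $j$ reports whether $\sum_{i\in S_j}X_i>u_j|S_j|$, where $u_j=1/4+j/(10m)$. Each of these schemes is useful. Except with probability $e^{-n/8}$, the roster has at least $n/2$ members. For such a roster, Hoeffding's inequality shows that one of the two answers has probability at most $e^{-n(p-u_j)^2}$. A bit with an outcome of probability $x$ has entropy at most $2\sqrt x$. Hence, for every $p$,
$$J\le\sum_j\big(2e^{-n(p-u_j)^2/2}+e^{-n/8}\big)=O(1+m/\sqrt n).$$

In the randomized construction, let $\bar x$ be the mean on the roster, taken as $0$ if the roster is empty. Report $1$ with probability $g=\frac12+2(\bar x-\frac3{10})$, clipped to $[1/4,3/4]$. This scheme is useful. Given a nonempty $S$, bounding divergence by $\chi^2$ shows that it carries at most $\frac{16}3\mathrm{Var}\,g=O(1/|S|)$ nats. So $J=O(m/n)$.

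Both constructions treat individuals symmetrically. By Pinsker's inequality and Proposition 3,
$$2p(1-p)\,\mathrm{adv}_i^2\le I(X_i;W^i)\le2J/N.$$
The right side is $O(1/N+\Delta/n^{3/2})$ in the first construction and $O(\Delta/n^2)$ in the second. ∎

### 4.1 Heavily Overlapping Populations

Theorem 10(a) is false without a condition on $N$. Pair up the population publicly, and let each organization report $X_a\oplus X_b$ for each pair on its roster. If $N\le cn^2$, there are enough pairs to make this useful. Yet $\mathrm{adv}_i\le\beta+(1-\beta)(1-2p)\le0.8$ after any number of releases.

This escape relies on names. Call a scheme *name-blind* if its output distribution depends only on the numbers of zeros and ones on the roster.

**Proposition 12.** *Let $N\ge2n$, and let all schemes be useful and name-blind. Suppose $\Delta\ge Cn^2$, or that the schemes are deterministic and $\Delta\ge Cn^{3/2}$. Then there is an integer $w\in[0.1N,0.45N]$ with the following property. For every population with exactly $w$ ones, an adversary who knows $w$ recovers 99% of the values from the releases, with probability at least $1-2^{-N}$.*

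The proof uses symmetry and a path argument, in the spirit of [2, Lemma 3.1].

*Proof.* The test defining $g_{j,S}$ depends only on $|S|$ and $Y_j$. So $g_{j,S}$ is a function of $|S|$ and $\sum_{i\in S}X_i$. By Lemma 11, choose $p$ with $\sum_jV_j(p)\ge cmv$.

For nondegenerate i.i.d. variables of finite variance, the maximal correlation between the sum of $N$ terms and the sum of $s$ of them is $\sqrt{s/N}$ [6]. So conditioning on the total count leaves, on average, at least a $1-|S|/N$ fraction of the variance of $g_{j,S}$. Except with probability $e^{-\Omega(N)}=o(v)$, we have $|S|\le3N/4$ and the total count lies in $[0.1N,0.45N]$. Therefore some $w$ in this range satisfies
$$\sum_j\mathbb E_S\,\mathrm{Var}\Big(g_{j,S}(X)\ \Big|\ \sum_iX_i=w\Big)=\Omega(mv).$$

Identify populations with $w$-subsets of $[N]$, and define a pseudometric by
$$d(x,z)^2=\sum_j\mathbb E_S\big(g_{j,S}(x)-g_{j,S}(z)\big)^2.$$
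Its squared diameter is $\Omega(mv)$. By symmetry, $d(x,z)$ depends only on $k=|x\setminus z|$. Call it $d_k$.

We claim that $d_{k'}\le2d_k$ whenever $k'\le\min(k,N/10)$ and $k\le w$. Given $x,z$ with $|x\setminus z|=k'$, form $y$ from $w-k$ elements of $x\cap z$ and $k$ elements outside $x\cup z$. There is room, since $N-w-k'\ge0.45N$. Then $|x\setminus y|=|z\setminus y|=k$, and the triangle inequality proves the claim.

Any two populations are joined by at most 90 steps, each exchanging at most $\lceil N/200\rceil$ elements. So for every $k\ge N/200$, the diameter is at most $180d_k$, and $d_k^2=\Omega(mv)$.

The adversary outputs a $w$-subset of maximum likelihood. Let $x$ be the true population. The Bhattacharyya coefficient between the laws of $R_j$ under $x$ and $z$ is at most $1-\frac12\mathbb E_S(g_{j,S}(x)-g_{j,S}(z))^2$. So $z$ is at least as likely as $x$ with probability at most $e^{-d(x,z)^2/2}$. The hypothesis gives $mv\ge CN$, so this is at most $4^{-N}$ whenever $|x\setminus z|\ge N/200$. A union bound over $z$ completes the proof. ∎

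## 5 Concluding Remarks

For independent values and sparse random rosters, the outcome of a composition attack can be predicted from the releases taken one at a time. Their information adds up until individual features are exposed, apart from an amount $O(N+\rho M/\beta)$. Randomness helps because it lets a useful release carry less information.

Several questions remain. Our attack uses exact likelihoods, and we do not know for which schemes it can be made efficient. Secret rosters and correlated records lie outside our model. For deterministic schemes that use names, we have not determined what happens for populations between $n^2$ and $n^{5/2}$. Finally, the dependence of Theorem 1 on the domain size and the error is probably far from optimal.
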